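# A gadget-free proof that consistency maximization for progression scales is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A clinical scale can be reweighted so that its total score tends to rise between visits of the same patient. Benesh, Alcalay, Mirelman and Shamir proved that maximizing the number of visit pairs with a rising score is NP-hard, even when all weights are 0 or 1. Their reduction from 3-SAT uses a gadget for each variable and a counting argument to enforce the gadgets.

This note proves the same theorem directly from 3-SAT with neither ingredient. Each clause becomes one patient, and correctness follows from one identity, a homogeneous form of Karp's clause inequality. The proof also shows that, for binary weights, it is NP-hard just to decide whether the score can rise in every pair. A separate short argument covers maximization over larger integer ranges and over non-negative real weights.

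## 1 Introduction

The progression of Parkinson's disease is usually tracked by adding up the answers on a rating scale. Benesh et al. [1] proposed replacing this plain sum by a weighted one, learned from longitudinal data. They judge the weights by their *consistency*, which counts the pairs of visits of one patient in which the later visit has a strictly higher score. Their theorem [1, Supplementary A.5] states that maximizing consistency is NP-hard, even for weights in {0,1}.

Their proof gives one weight to each literal of a 3-SAT formula. It must then force a variable and its negation to receive opposite weights. To do so it adds two conflicting patients per variable, and shows by counting that any solution reaching the target value encodes a truth assignment.

This step can be avoided. If negated literals appear only in second visits, their weights may as well be 1. Subtracting the weight of a variable from this 1 gives the truth value of its negation, so nothing has to be enforced. The complete proof is in Supplementary A.1. The only outside result it uses is the NP-hardness of 3-SAT.

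## 2 Results

### 2.1 Binary weights

Consistency maximization with weights in {0,1} is NP-hard (Theorem 1). This holds even when each patient has two visits with at most three items present in each, and the only question is whether all pairs can be made consistent. Table 1 compares the two reductions.

| | Benesh et al. [1] | This note |
|---|---|---|
| Starting problem | 3-SAT | 3-SAT |
| Items | $2k$ | $2k$ |
| Clause patients | $n$ | $n$ |
| Gadget patients | $2k$ | none |
| Target number of consistent pairs | $n+k$ out of $n+2k$ | all $n$ |
| Correctness argument | gadget analysis, counting bound, two implications | one identity |

Table 1: The two reductions, for a formula with $k$ variables and $n$ clauses.

### 2.2 Other weight ranges

Benesh et al. also optimize over integer weights in $\{0,\dots,B\}$ and over non-negative real weights. Neither reduction in Table 1 applies once the weight 2 is allowed: giving every variable weight 1 and every negated variable weight 2 always reaches the target. Theorem 2, in Supplementary A.2, shows that maximization is nevertheless NP-hard for each fixed $B\ge 1$ and for non-negative real weights. The proof of Theorem 1 does not depend on it.

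## 3 Discussion

**Contributions.** The proof of Theorem 1 keeps the items of [1], changes the first visit of each clause patient, and discards all other patients. Its conclusion is also stronger, since the conflicting patients of [1] rule out perfect consistency on every instance constructed there.

Writing a clause as $\sum x_i+\sum(1-x_j)\ge 1$ is the classical route from satisfiability to 0-1 programming, going back to Karp [2]. That inequality cannot be used as it stands, because a difference of two scores has no constant term. The step added here is to let the negated literals supply the constants.

**Other approaches.** Consistency maximization is a maximum feasible subsystem problem, as noted in [1]. Amaldi and Kann [3] proved hardness of binary and constrained versions of that problem by reductions from Independent Set. To the best of my recollection, the inequality that compares a vertex with the sum of its neighbors appears in their work. Theorem 2 combines that idea with Karp's conflict graph on literal occurrences [2], and no novelty is claimed for either. This route takes two reductions to get from 3-SAT to the theorem.

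One can also observe that unweighted Max-Cut is a special case of the binary problem: an edge $uv$ gives one patient going from $\{u\}$ to $\{v\}$ and another going back. This is brief to state, but it leaves the work to the hardness of unweighted Max-Cut, which Garey, Johnson and Stockmeyer [4] derive from 3-SAT by two gadget reductions. Counted from 3-SAT, the proof of Theorem 1 is the simplest of these arguments, and the simplest that I know.

**Limitations.** Both theorems concern the worst case, with the number of items part of the input. They say nothing about a particular cohort or a scale of fixed length. The hardness of perfect consistency is proved only for binary weights. For non-negative real weights that question is solvable by linear programming, since after scaling it asks for every score increase to be at least 1.

## 4 Methods

### 4.1 Terminology

The problem is that of [1], with sets written in place of binary vectors. There is a finite set of *items*, and a *visit* is the subset of items present at an examination. A *dataset* lists the visits of each patient in chronological order.

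Given non-negative weights $\mathbf w$, the *score* of a visit $V$ is $\sum_{a\in V}w_a$. Two visits of the same patient form a *consistent* pair if the later one has a strictly larger score. A patient with exactly two visits is called consistent if that pair is consistent.

For a set $W$ of allowed weights, **consistency maximization over $W$** asks for weights in $W$ that maximize the number of consistent pairs in a given dataset. The case $B=1$ of [1] is $W=\{0,1\}$.

In [1], items arise as thresholds on the answers to questions. Every dataset below has this form: give each item its own question, answered 1 when the item is present and 0 otherwise.

### 4.2 The starting problem

A *literal* is a Boolean variable $x$ or its negation $\neg x$. A *clause* is a nonempty set of at most three literals, and a truth assignment satisfies it if at least one of them is true. The 3-SAT problem asks whether some assignment satisfies every clause in a given list. It is NP-hard [2].

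# Appendix

## A Supplementary text

### A.1 Hardness for binary weights

**Theorem 1:** Consistency maximization over $\{0,1\}$ is NP-hard. It is NP-hard even to decide whether binary weights can make all patients consistent, when each patient has two visits of at most three items each.

**Proof:** Given a 3-SAT formula, take its variables and their negations as the items. For each clause $C$, create one patient with

$$\text{first visit }\ \{x:\neg x\in C\},\qquad \text{second visit }\ C.$$

This takes polynomial time. With $x$ ranging over variables, the patient's score increases by

$$\sum_{x\in C}w_x\;+\;\sum_{\neg x\in C}\left(w_{\neg x}-w_x\right).\tag{1}$$

No item $\neg x$ lies in a first visit, so raising its weight keeps every consistent patient consistent. We may therefore fix $w_{\neg x}=1$ for all $x$. The remaining weights $w_x\in\{0,1\}$ form an arbitrary truth assignment, and (1) is then the number of true literals in $C$. So a patient is consistent exactly when its clause is satisfied, and all patients can be made consistent exactly when the formula is satisfiable. ■

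### A.2 Hardness for other weight ranges

**Theorem 2:** For every fixed $W$ with $\{0,1\}\subseteq W\subseteq[0,\infty)$, consistency maximization over $W$ is NP-hard, even when each patient has two visits.

**Proof:** Take a 3-SAT formula with $n$ clauses. Call two distinct occurrences of literals *rivals* if they lie in the same clause or one is the negation of the other. The formula is satisfiable if and only if there are $n$ occurrences, no two of which are rivals. Indeed, a satisfying assignment lets us pick one true occurrence from each clause. Conversely, $n$ such occurrences meet every clause and can all be made true together.

Create one item and one patient for each occurrence $a$. The patient's first visit is the set of rivals of $a$, and the second visit is $\{a\}$. This takes polynomial time.

If patient $a$ is consistent, then non-negativity gives $w_a>w_b$ for every rival $b$ of $a$. Hence two rivals are never both consistent. Conversely, take a set of occurrences containing no two rivals. Weight 1 on that set and 0 elsewhere makes each of its patients consistent. Thus at least $n$ patients can be made consistent if and only if the formula is satisfiable. ■
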